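# Sharp Asymptotics of Labeling a Random Pool, with Applications to Greedy Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels an active learner must query to label a whole pool of $n$ Gaussian points in dimension $d$, classified by an unknown halfspace. Counting suggests about $d\log_2(n/d)$ queries. For the classical greedy rule, which bisects the version space, existing guarantees lose a factor of at least order $d$ relative to the optimum. We determine the answer to leading order as $d\to\infty$, for every pool size $n\ge d$. There is a sharp threshold at
$$\min\Big\{n,\ d\log_2(n/d)+n\,\mathrm{erf}\big(\kappa d\sqrt{\ln d}/n\big)\Big\}$$
queries, where $\kappa\approx1.388$ is explicit. Below it every learner fails, and above it the greedy rule succeeds. In particular, adaptivity saves only a vanishing fraction of the labels until $n$ reaches order $d\sqrt{\ln d}$. We also locate the threshold when $d^a$ mistakes are tolerated, for every $a<1$.

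## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be a pool of points with hidden labels
$$y_i=\mathrm{sign}\langle x_i,\beta\rangle .$$
A learner sees the pool, queries some labels one at a time, and must then output *all $n$ labels*. This task arises in several forms:

- In pool-based active learning, it is the problem of annotating a dataset at minimal cost (Dasgupta, 2004; Gonen et al., 2013).
- In computational geometry, it is point location in a hyperplane arrangement (Hopkins et al., 2020), with tests restricted to the given hyperplanes.
- In decision tree design, it is a standard instance of generalized binary search (Golovin and Krause, 2011).

Some pools require every label to be queried (Dasgupta, 2004). For the basic case of a Gaussian pool in high dimension, even the order of the optimal cost has, to our knowledge, remained unknown. The same holds for the *greedy* rule of Tong and Koller (2001), which queries the point that splits the version space most evenly. Gonen et al. (2013) prove that this rule, followed by a majority vote, is within a factor $O(d\log(1/\gamma))$ of the worst-case optimum on a pool of margin $\gamma$. They leave open whether a better guarantee holds for uniformly distributed pools.

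Test-error analyses do not resolve these questions. A pool of size $n$ only supports a test error of order $d/n$, which corresponds to order $d$ mistakes on $n$ points. Exact labeling is instead decided by points whose labels are in doubt with probability about $1/d$. These rare events must be controlled for a version space that depends on the whole pool through the selection of the queries.

The **main technical contribution** of this work is a sharp threshold for the number of queries, with explicit constants and no upper restriction on $n$. The lower bound covers all learners, whatever their running time. Both bounds rest on leave-one-out arguments. Three **main findings** follow.

- **A cost beyond counting.** For $n\gg d\sqrt{\ln d}$, the optimal cost is the sum of $d\log_2(n/d)$ and a second term of about $1.566\,d\sqrt{\ln d}$. The second term is spent on labels that are individually almost certain.
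- **A minimal useful pool size.** If $n=o(d\sqrt{\ln d})$, every successful learner queries $(1-o(1))n$ labels.
- **Optimality of greedy bisection.** The greedy rule is within a factor $1+o(1)$ of the optimum, for every pool size and every tolerance $d^a$.

Section 2 states the threshold. Section 3 treats the greedy rule and discusses related works. The appendices contain the proofs.

## 2 High-dimensional asymptotics of pool labeling

### 2.1 Setting

**Data distribution —** The points $x_i\sim\mathcal N(0,I_d)$ are independent, and $X$ denotes the pool. The target $\beta$ is independent of $X$ and uniform on the unit sphere. Labels depend only on directions, so this model also covers uniform pools on the sphere. We let $d\to\infty$ with an arbitrary $n=n(d)\ge d$, and set $\alpha=n/d$.

**Learners —** A learner chooses each query from $X$, the labels already seen, and an independent random seed. It outputs $\hat y\in\{\pm1\}^n$, and we write $\mathrm{err}=\#\{i:\hat y_i\ne y_i\}$. Given a fixed $a\in[0,1)$, the learner *succeeds* if $\mathrm{err}<d^a$. The case $a=0$ is exact labeling.

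### 2.2 A sharp threshold in high dimensions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$J(t)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)},\qquad \kappa=\frac{\sqrt{2\pi}}{\int_{\mathbb R}J(t)\,dt}\approx1.388,$$
$$N=n\,\mathrm{erf}\Big(\frac{\kappa\sqrt{(1-a)\ln d}}{\alpha}\Big),\qquad Q=\min\{n,\ d\log_2\alpha+N\}.$$

**Theorem 2.1.** *Fix $a\in[0,1)$ and $\epsilon>0$, and let $d\to\infty$ with $n\ge d$.*

1. *Every sequence of learners making at most $(1-\epsilon)Q$ queries succeeds with probability tending to $0$.*
2. *Some sequence of learners making at most $(1+\epsilon)Q$ queries succeeds with probability tending to $1$.*

The two terms of $Q$ have separate meanings. For large $\alpha$, the full set of labels determines $\beta$ up to an angle $\kappa/\alpha$, and reaching this resolution takes $d\log_2\alpha$ bits. A point at distance $t\kappa/\alpha$ from the estimated boundary is then mislabeled with probability roughly $e^{-t^2/2}$. To leave fewer than $d^a$ mistakes, the learner must query the band $t\le\sqrt{2(1-a)\ln d}$, which contains about $N$ points.

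### 2.3 Special cases

Set $c_\star=2\kappa/\sqrt\pi\approx1.566$. For exact labeling, Theorem 2.1 gives the following regimes.

| Pool size | Optimal number of queries, to leading order |
|---|---|
| $\alpha\ll\sqrt{\ln d}$ | $n$ |
| $\alpha\sim\lambda\sqrt{\ln d}$ | $n\,\mathrm{erf}(\kappa/\lambda)$ |
| $\alpha\gg\sqrt{\ln d}$ and $\ln\alpha\ll\sqrt{\ln d}$ | $c_\star d\sqrt{\ln d}$ |
| $\log_2\alpha\sim\lambda\sqrt{\ln d}$ | $(c_\star+\lambda)\,d\sqrt{\ln d}$ |
| $\ln\alpha\gg\sqrt{\ln d}$ | $d\log_2\alpha$ |

Counting predicts the right answer only in the last regime. In the third, the cost does not depend on the pool size. There, a budget $s\,d\sqrt{\ln d}$ with $0<s<c_\star$ leaves $d^{\,1-(s/c_\star)^2+o(1)}$ mistakes at best.

## 3 Applications to greedy active learning

### 3.1 Setting

After $k$ queries, the version space $V_k$ is the open convex cone of vectors consistent with the observed labels. Let $Z_k$ be its standard Gaussian measure, and let $\mu_k$ be that measure conditioned on $V_k$. The direction of $w\sim\mu_k$ follows the posterior law of $\beta$. The *uncertainty* of a point is
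$$U_k(x)=\min_{\pm}\ \mu_k\big(\pm\langle x,w\rangle>0\big).$$
The greedy learner queries the unqueried point of largest uncertainty, breaking ties by the Euclidean norm. When its budget or the pool is exhausted, it gives each point its more probable label under $\mu_k$.

**Theorem 3.1.** *In the setting of Theorem 2.1, the greedy learner with budget $(1+\epsilon)Q$ succeeds with probability tending to $1$.*

This proves part 2 of Theorem 2.1. By rotational invariance, the success probability of the greedy learner is the same for every fixed $\beta$. The threshold $Q$ is therefore also the minimax threshold.

### 3.2 Related works in active learning

**Greedy selection —** Dasgupta (2004) and Golovin and Krause (2011) bound the approximation ratio of greedy rules by $O(\log(1/p_{\min}))$, where $p_{\min}$ is the smallest prior mass of a labeling. The closest work to ours, Gonen et al. (2013), adds the majority vote and replaces $p_{\min}$ by the mass of the true labeling. These results hold on arbitrary pools. On a Gaussian pool the ratios they give are at least of order $d$.

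**Label complexity of halfspaces —** Margin-based methods reach test error $\varepsilon$ with about $d\log(1/\varepsilon)$ labels (Balcan et al., 2007; Balcan and Long, 2013). They need at least order $d/\varepsilon$ unlabeled points, so one cannot take $\varepsilon\approx1/n$ within the pool. Disagreement-based methods label the pool with certainty, using $d^{3/2}$ queries up to logarithmic factors (Cohn et al., 1994; Hanneke, 2014). Certainty requires querying every facet of the true cell, and the expected number of facets is of order $d^{3/2}$ in the large-pool limit (Kabluchko, 2023). Arbitrary pools can be labeled cheaply if queries may be synthesized (Hopkins et al., 2020), or if the possible normal vectors are few (Black et al., 2025).

**High-dimensional analyses —** Seung et al. (1992) and Cui et al. (2021) study volume halving and pool-based selection with the non-rigorous replica method. They describe volumes and test errors, which do not resolve individual mistakes. The constant $\kappa/\pi\approx0.442$ appears in the passive learning curve of Opper and Haussler (1991), proved at fixed $\alpha$ by Barbier et al. (2019). We need it when $\alpha$ diverges at an arbitrary rate, and derive it in Appendix B.

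**Techniques —** Appendix B uses the leave-one-out method (see El Karoui, 2018) and the Gaussianity of random projections (Diaconis and Freedman, 1984). Cui and Lu (2026) delete a sample from both stages of a two-stage selection procedure. Appendix D likewise deletes a sample from a whole adaptive run, which is exact for the greedy rule. The path counting in Lemma C.3 is related to the lower bound of Diakonikolas et al. (2025) for biased halfspaces.

## 4 Conclusions

We have determined the leading-order cost of labeling a Gaussian pool and shown that greedy bisection attains it. The cost consists of locating the target and then checking a band of nearly certain labels. Our results concern noiseless homogeneous halfspaces and a vanishing failure probability. Lower-order terms, and the sharp constant for learners that may never fail, remain open.

## A Notations and standard facts

We write w.h.p. for "with probability tending to one". The letters $c,C$ denote positive absolute constants, and we take $\epsilon\in(0,1/4)$.

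By passing to subsequences, we may assume that $\alpha$ is bounded or that $\alpha\to\infty$. The bounded case is treated within the proofs of the two theorems. Everywhere else $\alpha\to\infty$, so that
$$N\asymp d\min(\alpha,\sqrt{\ln d})\gg d.$$

**(F1)** (Bakry et al., 2014.) Let $\nu$ be $\mathcal N(0,s^2I)$ conditioned on a convex set. Then $\mathrm{Cov}(\nu)\preceq s^2I$. Every 1-Lipschitz $F$ satisfies $\nu(|F-\nu F|>t)\le2e^{-t^2/2s^2}$. For every event $E$, $W_2^2(\nu(\cdot\mid E),\nu)\le2s^2\ln(1/\nu(E))$.

**(F2)** (Lovász and Vempala, 2007; Bagnoli and Bergstrom, 2005; Cule and Samworth, 2010.) One-dimensional marginals of such a $\nu$ are log-concave. A log-concave density $f$ with mean $\omega$ and standard deviation $s$ satisfies $f(z)\le Cs^{-1}e^{-c|z-\omega|/s}$. It has mass at least $1/e$ on each side of $\omega$, and $\mathbb E[z-t\mid z>t]$ is nonincreasing in $t$. If log-concave laws converge weakly to a nondegenerate Gaussian, their densities converge pointwise.

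**(F3)** (Boucheron et al., 2013.) Let $G_1,\dots,G_L$ be centered and jointly Gaussian, with $\mathbb E(G_j-G_l)^2\ge2s^2$ for $j\neq l$. Then $\mathbb E\max_jG_j\ge(1-o(1))s\sqrt{2\ln L}$ as $L\to\infty$, and $\mathrm{Var}(\max_jG_j)\le\max_j\mathrm{Var}\,G_j$.

**(F4)** (Cover, 1965.) The pool admits at most $2(en/(d-1))^{d-1}$ labelings. Hence $\mathbb E\ln(1/Z_n)\le d\ln(3\alpha)$ for large $d$, and $Z_n\ge(3\alpha)^{-(d-1)}$ w.h.p.

Finally, let $w,w'$ be unit vectors at angle at most $\theta\le1/2$. For $x\sim\mathcal N(0,I_d)$ and $t\ge0$,
$$\mathbb P\big(\langle x,w\rangle\langle x,w'\rangle<0,\ |\langle x,w\rangle|\ge t\tan\theta\big)\le2\varphi(0)\tan\theta\int_t^\infty\Phi(-s)\,ds\le\theta e^{-t^2/2}.\tag{1}$$

## B Leave-one-out analysis of the posterior

We introduce a *hint* $h$, which the learner does not see. Fix $K\ge1$, and set $\tau=K/\alpha$ and $d'=d-1$. Draw $h$ uniformly on the sphere and $u\sim\mathcal N(0,I/d')$ in $h^\perp$. Then $\beta=(h+\tau u)/\|h+\tau u\|$ is uniform on the sphere. Writing $x_i=\zeta_ih+g_i$ with $g_i\perp h$, we have
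$$y_i=\mathrm{sign}\,z_i,\qquad z_i=\zeta_i/\tau+\langle g_i,u\rangle .$$

The law $\nu$ of $u$ given $(h,X,y)$ is a Gaussian conditioned on a polyhedron. Let $m$ be its mean, and let $v=\mathrm{tr}\,\mathrm{Cov}(\nu)\le1$. The subscript $\setminus i$ means that sample $i$ is removed, and we set $p_i=\nu_{\setminus i}(y_iz_i>0)$.

Let $v_K\in(0,1)$ be the unique solution of $1-v=(K/\kappa)\sqrt v$. Then
$$\tau\sqrt{v_K}=(1-v_K)\kappa/\alpha,\qquad v_K\le\kappa^2/K^2.\tag{2}$$

**Proposition B.1.** *Both $v$ and $v_{\setminus1}$ converge in probability to $v_K$. Moreover, $\angle(h+\tau m,\beta)\le\kappa/\alpha$ w.h.p.*

*Proof.* Let $f_i$ be the density of $z_i$ under $\nu_{\setminus i}$. Apply the divergence theorem on the polyhedron to the field $u-m$ multiplied by the density of $\nu$. On facet $i$, the outward normal component of $u-m$ is $\nu(y_iz_i)/\|g_i\|$, and the density integrates to $\|g_i\|f_i(0)/p_i$. Therefore
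$$d'(1-v)=\sum_i\psi_i,\qquad\psi_i=f_i(0)\,\nu(y_iz_i)/p_i\ge0.$$
By exchangeability, every continuous $\chi$ on $[0,1]$ satisfies
$$\mathbb E[\chi(v)(1-v)]=(n/d')\,\mathbb E[\chi(v)\psi_1].\tag{3}$$

Averaging $\psi_1$ over $y_1$, given $(h,X,y_{\setminus1})$, yields
$$\Psi(f_1)=f_1(0)\big(\mathbb E_{f_1}[z\mid z>0]-\mathbb E_{f_1}[z\mid z<0]\big),$$
read as $0$ if either side has no mass. For the density of $\mathcal N(\omega,s^2)$, this equals $J(\omega/s)$. For any log-concave density with mean $\omega$ and standard deviation $s$, (F2) bounds both conditional means by $C(s+|\omega|)$ in absolute value. Hence
$$\Psi(f)\le Ce^{-c|\omega|/s}.\tag{4}$$

Let $\bar f$ be the density of $\langle g_1,u-m_{\setminus1}\rangle$ under $\nu_{\setminus1}$, with variance $s^2$ and characteristic function $\hat f$. Since $g_1$ is independent of $\nu_{\setminus1}$,
$$\mathbb E_{g_1}\big|\hat f(t)-e^{-v_{\setminus1}t^2/2}\big|^2=\mathbb Ee^{-t^2\|u-u'\|^2/2}-2e^{-v_{\setminus1}t^2/2}\,\mathbb Ee^{-t^2\|u-m_{\setminus1}\|^2/2}+e^{-v_{\setminus1}t^2},$$
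where $u,u'$ are independent draws from $\nu_{\setminus1}$. By (F1), the two squared norms concentrate at $2v_{\setminus1}$ and $v_{\setminus1}$, so the right side tends to $0$. We also have $\mathbb E(s^2-v_{\setminus1})^2\le2/d'$ and $\mathbb E\langle g_1,m_{\setminus1}\rangle^2\le1$.

Take a subsequence along which $v_{\setminus1}$ converges in law to some $v_\infty$. By Skorokhod representation, we may assume that almost surely $v_{\setminus 1}$ and $s^2$ tend to $v_\infty$, that $\bar f\to\mathcal N(0,v_\infty)$ weakly, and that $\tau\langle g_1,m_{\setminus1}\rangle\to0$. Integrating over $\zeta_1$ gives
$$\frac n{d'}\mathbb E[\chi(v_{\setminus1})\psi_1]=\frac{n\tau}{d'}\,\mathbb E\Big[\chi(v_{\setminus1})\int\Psi\big(\bar f(\cdot-\omega)\big)\,\varphi\big(\tau\omega-\tau\langle g_1,m_{\setminus1}\rangle\big)\,d\omega\Big].$$
By (4), the integral is at most $Cs$. It is thus uniformly integrable, and it tends to $0$ when $v_\infty=0$. When $v_\infty>0$, (F2) and dominated convergence give the limit $\varphi(0)\sqrt{v_\infty}\int J$. The display therefore converges to $(K/\kappa)\,\mathbb E[\chi(v_\infty)\sqrt{v_\infty}]$.

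The same argument shows that $(n/d')\mathbb E[\psi_1\mathbf 1\{p_1<1/d\}]\to0$. Indeed, for $v_\infty>0$ and fixed $\omega$, both labels eventually have probability above $1/d$. On the event $p_1\ge1/d$, which has probability at least $1-1/d$, (F1) gives
$$|\sqrt v-\sqrt{v_{\setminus1}}|\le W_2(\nu,\nu_{\setminus1})\le\sqrt{2\ln d/d'}.$$
We may therefore replace $v$ by $v_{\setminus1}$ on both sides of (3), and obtain
$$\mathbb E\big[\chi(v_\infty)\big(1-v_\infty-(K/\kappa)\sqrt{v_\infty}\big)\big]=0.$$
As $\chi$ is arbitrary, $v_\infty=v_K$.

Finally, $\angle(h+\tau m,\beta)\le\tau\|u-m\|=\tau(\sqrt{v_K}+o_P(1))$ by (F1). The last claim follows from (2). ∎

## C Proof of the lower bound in Theorem 2.1

Choose $K$ so that $v_K\le\epsilon/4$. Set
$$b=(1-\epsilon)\frac\kappa\alpha\sqrt{2(1-a)\ln d},\qquad B=\{i:|\langle x_i,\beta\rangle|\le b\},\qquad\delta=(1-a)\epsilon/4.$$
The size of $B$ is binomial. By concavity of erf on $[0,\infty)$, its mean lies between $(1-\epsilon)N$ and $N$. Call $i$ *fragile* if $(1-p_i)/p_i\ge d^{\,a-1+\delta}$.

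**Lemma C.1 (Band points are fragile).** $\mathbb P(1\text{ is fragile}\mid1\in B)\to1$.

*Proof.* Let $L=\lceil d^{\,1-a-2\delta}\rceil$, and draw $u^1,\dots,u^L$ independently from $\nu_{\setminus1}$. The true $u^0=u$ is one more such draw. By (F1) and Proposition B.1, $\|u^j-u^l\|^2=2v_K+o_P(1)$ uniformly over $0\le j<l\le L$.

Put $w^j=h+\tau u^j$, and let $\Pi$ be the projection onto $\beta^\perp$. For $\Delta\perp h$ we have $\|\Pi\Delta\|^2\ge\|\Delta\|^2/(1+\tau^2\|u\|^2)$. Also $\Pi w^0=0$ and $\tau\to0$. So w.h.p., uniformly in $j\ne l$,
$$\|w^j\|=1+o(1),\qquad\|\Pi w^j\|\le2\tau\sqrt{v_K},\qquad\|\Pi(w^j-w^l)\|^2\ge(2-o(1))\tau^2v_K.$$

Write $x_1=z\beta+\xi$ with $\xi\perp\beta$. The variable $z$ is independent of $\xi$ and of all the $w^j$, so conditioning on $1\in B$ does not affect them. By (F3) and (2), w.h.p.
$$\max_{j\ge1}\big(-y_1\langle\xi,w^j\rangle\big)\ge(1-o(1))(1-v_K)\frac\kappa\alpha\sqrt{2\ln L}>b\max_j\|w^j\|.$$
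The last step uses $(1-\epsilon/4)\sqrt{1-\epsilon/2}>1-\epsilon$. Given $1\in B$, some $w^j$ therefore mislabels $x_1$ w.h.p.

Given $(h,u,X)$, this event has probability at most $L(1-p_1)$. If $1$ is not fragile, that bound is at most $2d^{-\delta}$. The claim follows. ∎

**Lemma C.2 (Fragile points must be queried).** *With probability at least $1-2d^{-\delta/2}$, a learner either fails or leaves fewer than $2d^{1-\delta/2}$ fragile points unqueried.*

*Proof.* Condition on $h$, $X$ and the seed. Let $P(y)$ be the probability of the labeling $y$, and let $y^{(i)}$ be $y$ with label $i$ flipped. Then $P(y^{(i)})/P(y)=(1-p_i)/p_i$.

Let $\mathcal G$ be the set of labelings violating the statement. Each $y\in\mathcal G$ has a set $I(y)$ of at least $d^{1-\delta/2}$ points that are fragile, unqueried and correctly predicted. For $i\in I(y)$, the learner behaves identically on $y$ and $y^{(i)}$. So $i$ is one of its fewer than $d^a+1$ mistakes on $y^{(i)}$. Each labeling thus arises as $y^{(i)}$ at most $2d^a$ times, and
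$$d^{\,a+\delta/2}P(\mathcal G)\le\sum_{y\in\mathcal G}\sum_{i\in I(y)}P(y^{(i)})\le2d^a.\qquad∎$$

**Lemma C.3 (Early queries miss the band).** *Suppose $\alpha^{\epsilon/2}\ge\ln d$, and let $k=\lfloor(1-\epsilon)d\log_2\alpha\rfloor$. For any learner, w.h.p. fewer than $d$ of the first $k$ queries lie in $B$.*

*Proof.* For $I\subset[n]$ with $|I|=d-2$, let $W_I$ be the set of unit vectors $w$ with $|\langle x_i,w\rangle|\le b$ for all $i\in I$. Then $I\subset B$ exactly when $\beta\in W_I$. Let $\sigma$ be the uniform law on the sphere.

A Gaussian point lies in the bands of two vectors at angle $\phi$ with probability at most $b^2/\sin\phi$. The angle between two independent uniform vectors has density at most $\sqrt d\sin^{d-2}\phi$. Hence
$$\mathbb E\sum_{I\subset B}\sigma(W_I)\le\pi\sqrt d\binom n{d-2}b^{2(d-2)}\le\Big(\frac{C\ln d}\alpha\Big)^{d-2}.$$
By Markov's inequality, w.h.p. every $I\subset B$ has $\sigma(W_I)\le(2C\ln d/\alpha)^{d-2}$.

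Given $X$ and the seed, at most $2^k\binom k{d-2}$ sets $I$ can occur among the first $k$ queries, and $\beta$ has law $\sigma$. The probability that one of these sets lies in $B$ is at most
$$o(1)+2^k\binom k{d-2}\Big(\frac{2C\ln d}{\alpha}\Big)^{d-2}\le o(1)+\big(C'\alpha^{-3\epsilon/4}\ln\alpha\,\ln d\big)^{d-2}\to0.\qquad∎$$

*Proof of Theorem 2.1, part 1.* Suppose first that $\alpha\to\infty$. By Lemmas C.1 and C.2, w.h.p. the learner either fails or queries all but $o(N)$ points of $B$.

If $\alpha^{\epsilon/2}\ge\ln d$, Lemma C.3 places all but $d=o(N)$ of these queries after step $k$. Otherwise $\ln\alpha=O(\ln\ln d)$, and $d\log_2\alpha=o(N)$. In both cases, w.h.p. the learner fails or makes at least $(1-\epsilon-o(1))(d\log_2\alpha+N)$ queries. Since $\epsilon$ is arbitrary, the claim follows.

If $\alpha$ is bounded, pad the pool to $\lceil d(\ln d)^{1/4}\rceil$ points and let the learner also query every added point. For the padded pool, $b\to\infty$. By Lemma C.1, all but $o_P(n)$ of the original points are fragile. By Lemma C.2, w.h.p. the learner fails or queries $(1-o(1))n$ of them. ∎

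## D Leave-one-out analysis of the greedy rule

For $\eta\in(0,1/2)$, let $T_\eta$ be the first $k$ with $\max_iU_k(x_i)<\eta$.

**Lemma D.1 (Deleting an unqueried point).** *Let $T=T_\eta$, let $S$ be the set of the first $T$ queries, and let $x$ be a fresh Gaussian point.*

1. *If $T^+$ is the corresponding time for a pool of $n+1$ points, then $\mathbb P(U_T(x)\ge\eta)\le\mathbb ET^+/(n+1)$.*
2. *For every $F\ge0$ and every seed $\xi$ independent of $(X,\beta)$,*
$$\mathbb E\sum_{i\notin S}F(x_i,\beta,V_T,\xi)\le n\sup_{\beta,V,\xi}\mathbb E_xF(x,\beta,V,\xi).\tag{5}$$

*Proof.* If $i\notin S$, then each step before $T$ selects a point other than $x_i$, with uncertainty at least $\eta$. The run without $x_i$ therefore makes the same queries and stops at the same time, with the same version space. That run and $\beta$ are jointly independent of $x_i$, which gives (5).

For part 1, add $x$ to the pool. If $x$ is not among the first $T^+$ queries, the two runs coincide and $U_T(x)<\eta$. By exchangeability, $x$ is among these queries with probability $\mathbb ET^+/(n+1)$. ∎

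From now on, $\eta=(\ln\alpha)^{-1/2}$ and $T=T_\eta$.

**Lemma D.2 (Cost of the search).** $T\le(1+o_P(1))\,d\log_2\alpha$.

*Proof.* Let $T_1=T_{1/2-\epsilon}\le T$. Each of the first $T_1$ queries multiplies $Z_k$ by at most $1/2+\epsilon$. By (F4),
$$T_1\le\frac{d\ln(3\alpha)}{-\ln(1/2+\epsilon)}$$
both w.h.p. and in expectation. The analogous bound holds for $n+1$ points.

Lemmas D.1 and F.1 then give $\mathbb EZ_{T_1}^{1/(d-1)}\le C_\epsilon\ln\alpha/\alpha$. Thus $Z_{T_1}\le(\ln^2\alpha/\alpha)^{d-1}$ w.h.p. Each further query up to time $T$ multiplies $Z_k$ by at most $1-\eta$. By (F4), w.h.p.
$$T-T_1\le\eta^{-1}\ln(Z_{T_1}/Z_n)\le Cd\sqrt{\ln\alpha}\,\ln\ln\alpha=o(d\ln\alpha).$$
As $\epsilon$ is arbitrary, the claim follows. ∎

Let $\beta'$ be a fresh draw from the posterior at time $T$, realized as a function of $V_T$ and an independent seed. Then $(X,\beta')$ has the same law as $(X,\beta)$. Let $y'$ be its labeling of the pool, and let $D=\{i:y_i\ne y_i'\}$, which is disjoint from $S$.

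**Lemma D.3 (Few labels remain in doubt).** $\sum_{i\in D}(1+\alpha|\langle x_i,\beta\rangle|)=o_P(d)$.

*Proof.* Let $\bar w\in V_T$ be the normalized mean of $\mu_T$. By (F2), the label that $\bar w$ gives to $x_i$ has posterior probability at least $1/e>\eta$. Since $U_T(x_i)<\eta$, that label is wrong with posterior probability less than $\eta$.

So $\bar w$ mislabels a fraction $c_0$ of the set $A(\bar w,M)$ of Lemma F.2 with probability at most $\eta/c_0$. Apply that lemma with $M=2\alpha$, and then with $M=C_0\ln(2\alpha)$. It shows that w.h.p.
$$\angle(\bar w,\beta)\le\theta_1:=C\ln\ln\alpha/\alpha.$$
The same holds for $\beta'$. Let $\mathcal H$ be the event that both bounds hold.

Each $i\in D$ is mislabeled by $\bar w$ under $y$ or under $y'$. Split the unqueried points according to whether $|\langle x_i,\bar w\rangle|\le t\tan\theta_1$, where $t=\eta^{-1/2}$. By (5), the expected number inside this band is at most $Cn\theta_1t$, and each is mislabeled with posterior probability below $\eta$. Outside the band, use (5) with (1). This gives
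$$\mathbb E\big[|D|\mathbf 1_{\mathcal H}\big]\le Cn\theta_1(\eta t+e^{-t^2/2})\le Cn\theta_1\sqrt\eta.$$
Using (5) again and integrating (1) with $\theta=2\theta_1$,
$$\mathbb E\Big[\mathbf 1_{\mathcal H}\sum_{i\in D}(1+\alpha|\langle x_i,\beta\rangle|)^2\Big]\le Cn\theta_1(\alpha\theta_1)^2.$$
By Cauchy–Schwarz, the expectation on $\mathcal H$ of the sum in the statement is at most $Cd(\alpha\theta_1)^2\eta^{1/4}=o(d)$. ∎

The next lemma removes the hint from Proposition B.1, at the price of returning a list.

**Lemma D.4 (A short list).** *For every fixed $\delta>0$, there is a map $\mathcal L(X,y)$ returning at most $e^{\delta d}$ unit vectors, one of which is w.h.p. within angle $\kappa/\alpha$ of $\beta$.*

*Proof.* Let $\hat\beta(h)$ be the direction of $h+\tau m$, viewed as a function of $(h,X,y)$ and defined arbitrarily for incompatible hints. Given $(\beta,X)$, the hint has density $q(\angle(h,\beta))$ on the sphere, where
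$$q(\phi)\propto\exp\Big(-\frac{d'\tan^2\phi}{2\tau^2}\Big)\cos^{-d}\phi,\qquad\phi<\pi/2.$$
By Proposition B.1, w.h.p. this density gives mass at least $1/2$ to
$$\mathcal G=\{h:\angle(h,\beta)\le2\tau,\ \angle(\hat\beta(h),\beta)\le\kappa/\alpha\}.$$

Let $\beta_0$ be a unit vector consistent with $y$. By Lemma F.2, w.h.p. $\angle(\beta_0,\beta)\le C/\alpha$, which is at most $\tau$ for large $K$. On $[0,3\tau]$ we have $|(\ln q)'|\le Cd/\tau$. The density $q(\angle(\cdot,\beta_0))$ therefore gives $\mathcal G$ mass at least $\frac12e^{-C'd/K}$.

Take $K>2C'/\delta$, draw $\lfloor e^{\delta d}\rfloor$ hints from this density, and return the corresponding vectors $\hat\beta(h)$. One of the hints lies in $\mathcal G$ w.h.p. By averaging, the seed can be fixed. For unrealizable labelings, return the empty list. ∎

**Proposition D.5 (Full resolution at time $T$).** *There is a unit vector $w^\star$, depending only on $V_T$, such that $\angle(w^\star,\beta)\le(1+\epsilon)\kappa/\alpha$ w.h.p.*

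*Proof.* Split $[n]$ into fixed sets $P$ and $W$, with $|W|=\lfloor\epsilon n\rfloor$. Put $\theta=\kappa d/|P|$ and $r=|W|\theta/\pi\asymp\epsilon d$. Apply Lemma D.4 to the subpool $P$, with $\delta$ chosen below. Let $\tilde\beta$ be the member of $\mathcal L(X_P,y'_P)$ that disagrees least with $y'$ on $W$.

Since $(X,\beta')$ has the law of $(X,\beta)$, the list w.h.p. contains a vector within angle $\theta$ of $\beta'$. This vector can be chosen from $(X_P,\beta')$, independently of $X_W$. So w.h.p. it has at most $(1+\epsilon)r$ disagreements with $y'$ on $W$, and so does $\tilde\beta$. By Lemma D.3, w.h.p. $\tilde\beta$ has at most $(1+2\epsilon)r$ disagreements with $y$ on $W$.

We next place $\tilde\beta$ in a small set determined by $(X_P,\beta)$. Choose $\delta_d\to0$ so that the sum in Lemma D.3 is w.h.p. at most $\delta_dd$. Let $\mathcal D$ be the family of sets $D'\subset P$ with
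$$\sum_{i\in D'}(1+\alpha|\langle x_i,\beta\rangle|)\le\delta_dd.$$
With $\lambda=\delta_d^{-1/2}$,
$$\mathbb E|\mathcal D|\le e^{\lambda\delta_dd}\big(1+\mathbb Ee^{-\lambda\alpha|\langle x_1,\beta\rangle|}\big)^n\le e^{\lambda\delta_dd+d/\lambda}=e^{o(d)}.$$
Let $\mathcal L^+$ be the union of the lists obtained by flipping $y_P$ on a set in $\mathcal D$. It is a function of $(X_P,\beta)$, its expected size is at most $e^{2\delta d}$, and it contains $\tilde\beta$ w.h.p.

Consider a member of $\mathcal L^+$ at angle more than $(1+3\epsilon)\theta$ from $\beta$. By Chernoff's bound, it has at most $(1+2\epsilon)r$ disagreements with $y$ on $W$ with conditional probability at most $e^{-c\epsilon^3d}$. For $\delta<c\epsilon^3/2$, a union bound gives $\angle(\tilde\beta,\beta)\le(1+3\epsilon)\theta$ w.h.p.

Given $X$ and the first $T$ labels, $\tilde\beta$ is independent of $\beta$. The largest posterior mass of a cap of radius $(1+3\epsilon)\theta$ therefore tends to $1$ in mean. Let $w^\star$ be the center of such a cap, which depends only on $V_T$. Since $\theta\le\kappa/((1-\epsilon)\alpha)$, rescaling $\epsilon$ concludes the proof. ∎

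## E Proof of Theorem 3.1

If $\alpha$ is bounded or $Q=n$, the budget eventually covers the pool. We thus assume $\alpha\to\infty$ and $Q=d\log_2\alpha+N$.

**The remaining band —** Let $w^\star$ be as in Proposition D.5. Set $\theta=(1+\epsilon)\kappa/\alpha$, $t=(1+\epsilon)\sqrt{2(1-a)\ln d}$, and
$$B^\star=\{i\notin S:|\langle x_i,w^\star\rangle|\le t\tan\theta\}.$$
The number of pool points with $|\langle x_i,\beta\rangle|\le(1+\epsilon)t\tan\theta$ is binomial, with mean at most $((1+\epsilon)^3+o(1))N$. On the event $\angle(w^\star,\beta)\le\theta$, (5) bounds the expected number of other points in $B^\star$ by $CN\Phi(-\epsilon t)=o(N)$. Hence
$$|B^\star|\le((1+\epsilon)^3+o_P(1))N.\tag{6}$$

Let $R$ count the points outside $S\cup B^\star$ that $w^\star$ mislabels. By (5) and (1), its expectation on the same event is at most $n\theta e^{-t^2/2}=o(d^a)$. So $R=o_P(d^a)$.

**Few queries fall outside the band —** Put $j_0=\lceil d^a\rceil$ and
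$$\rho=\max\{1/n,\ \mathbb E\min(R,j_0)/j_0\}\to0,\qquad\eta'=\sqrt\rho\,j_0/N.$$
Let $T'$ be the first $k\ge T$ with $\max_iU_k(x_i)<\eta'$. Call a query between times $T$ and $T'$ *wasted* if it lies outside $B^\star$. Each wasted query contradicts $w^\star$ with conditional probability at least $\eta'$.

Let $\mathcal W$ count the wasted queries made while fewer than $j_0$ such contradictions have been seen. Then $\eta'\,\mathbb E\mathcal W\le\mathbb E\min(R,j_0)$, so $\mathbb E\mathcal W\le\sqrt\rho N$. Since $R<j_0$ w.h.p., $\mathcal W$ counts all wasted queries w.h.p. With Lemma D.2 and (6),
$$T'\le T+|B^\star|+o_P(N)\le((1+\epsilon)^3+o_P(1))Q.$$

**The majority vote —** At time $T'$, let $\tilde y$ be the majority label on $S\cup B^\star$, and the label of $w^\star$ elsewhere. The conditional expected number of its mistakes on $B^\star$ is at most $\eta'|B^\star|=o_P(d^a)$. It makes $R$ other mistakes, so $\tilde y$ is within Hamming distance $o_P(d^a)$ of $y$.

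Let $k=\min\{n,\lfloor(1+\epsilon)^4Q\rfloor\}$. Then $T'\le k$ w.h.p., and on this event $\tilde y$ is known at time $k$. By Markov's inequality, w.h.p. $\mu_k$ gives mass at least $3/4$ to the Hamming ball of radius $d^a/6$ around $\tilde y$.

If the majority label at $i$ differs from $\tilde y_i$, then the labelings in this ball that differ from $\tilde y$ at $i$ have mass at least $1/4$. Summing over $i$ shows that there are at most $4d^a/6$ such indices. The majority vote therefore makes at most $5d^a/6<d^a$ mistakes w.h.p. Rescaling $\epsilon$ completes the proof. ∎

## F Auxiliary lemmas

**Lemma F.1 (Nearly bisecting points).** *Let $V$ be a convex cone with Gaussian measure $Z>0$ and uncertainty function $U$. For $x\sim\mathcal N(0,I_d)$,*
$$\mathbb P\big(U(x)\ge1/2-\epsilon\big)\ge c_\epsilon Z^{1/(d-1)}.$$

*Proof.* Let $\mu$ be the Gaussian conditioned on $V$, and put $\vartheta=Z^{1/(d-1)}$. Its covariance $\Sigma$ has eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d$. Since $V$ is a cone, $\mu(\|w\|^2)=d$, and the entropy of $\mu$ is $\frac d2\ln(2\pi e)+\ln Z$. Gaussians maximize entropy at fixed covariance, so $\det\Sigma\ge Z^2$. The AM–GM inequality gives $\sum_{j\ge2}\lambda_j\ge(d-1)\vartheta^2$.

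Let $G$ be a $d\times2$ standard Gaussian matrix. In the eigenbasis of $\Sigma$, group its rows into consecutive $2\times2$ blocks $G_j$. Then
$$G^\top\Sigma G\succeq\sum_j\lambda_{2j}\,s_{\min}(G_j)^2I_2,\qquad\sum_j\lambda_{2j}\ge(d-1)\vartheta^2/2.$$
By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $G^\top\Sigma G\succeq cd\vartheta^2I_2$ and $\mu(\|G^\top w\|^2)\le Cd$. Fix such a $G$.

Let $x_\phi=G(\cos\phi,\sin\phi)^\top$ and $F(\phi)=\mu(\langle x_\phi,w\rangle>0)$. This function is continuous and satisfies $F(\phi+\pi)=1-F(\phi)$, so $F(\phi_0)=1/2$ for some $\phi_0$. If $w$ labels $x_\phi$ and $x_{\phi_0}$ differently, then $|\langle x_{\phi_0},w\rangle|\le|\phi-\phi_0|\,\|G^\top w\|$. Split according to whether $\|G^\top w\|\le r\sqrt d$, and use the density bound in (F2). This gives
$$|F(\phi)-1/2|\le Cr|\phi-\phi_0|/\vartheta+C/r^2.$$
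With $r=\sqrt{2C/\epsilon}$, the right side is at most $\epsilon$ on an arc of length $c\epsilon^{3/2}\vartheta$. For random $G$ and uniform $\phi$, the point $x_\phi$ is standard Gaussian, which proves the claim. ∎

**Lemma F.2 (Witnesses of a large angle).** *There are absolute constants $c_0,C_0$ and sets $A(w,M)\subset[n]$, determined by $(X,w,M)$, with the following property for large $\alpha$. For each $M\in[2,2\alpha]$, with probability at least $1-M^{-d}$, every unit vector $w$ with*
$$C_0\ln M\le\alpha\|w-\beta\|\le M$$
*has $A(w,M)\neq\emptyset$ and mislabels at least a fraction $c_0$ of this set. Consequently, w.h.p. every unit vector consistent with all labels is within distance $C/\alpha$ of $\beta$.*

The last statement is known (Long, 2003; Balcan and Long, 2013).

*Proof.* Condition on $\beta$, and fix a maximal $1/\alpha$-separated subset of the sphere. By a volume bound, at most $(5M)^d$ of its points lie within $2M/\alpha$ of $\beta$. Set $\ell=C_0\ln M/(2\alpha)\le1$, so that $n\ell\ge d$. For a net point $f$, let
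$$A_f=\{i:\ell\le\langle x_i,f\rangle\le2\ell\}.$$
Each of the following statements fails with probability at most $e^{-cn\ell}$:

1. $|A_f|\le n\ell$. This is Chernoff's bound.
2. If $|A_f|\le n\ell$, then $\sum_{i\in A_f}x_ix_i^\top\preceq Cn\ell I$. Given $A_f$, the components orthogonal to $f$ form a Gaussian matrix, and those along $f$ are at most $2$.
3. If $\|f-\beta\|\ge\ell$, then at least $c_1n\ell$ points of $A_f$ have label $-1$. Each point lies in $A_f$ and has this label with probability at least $\varphi(2)\Phi(-2)\ell$.

The constants here do not depend on $C_0$. For large $C_0$, the three statements hold at all the net points above with probability at least $1-M^{-d}$.

Define $A(w,M)=A_f$, where $f$ is the net point nearest to $w$. For $w$ as in the statement, $\ell\le\|f-\beta\|\le2M/\alpha$. By statement 2, the number of $i\in A_f$ with $\langle x_i,w\rangle\le0$ is at most $Cn\ell/(\alpha\ell)^2$, which is below $c_1n\ell/2$ for large $C_0$. So $w$ mislabels at least $c_1n\ell/2$ points of $A_f$, and we may take $c_0=c_1/2$.

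For the last statement, start from $M=2\alpha$ and iterate $M\mapsto C_0\ln M$. Each step at least halves $M$, until $M$ falls below an absolute constant. The failure probabilities sum to at most $2^{1-d}$. ∎
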